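# Sharp Limits on Code-Aware Error-Pattern Selection for ORB-Type GRAND Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—An ORB-type Guessing Random Additive Noise Decoding (GRAND) algorithm tests a stored list of $T$ error patterns (EPs), permuted according to the reliability ranking of the channel outputs. Wan and Zhang proved that the $T$ EPs of largest average guessing posterior (AGP) form an optimal list for the random code ensemble. They left open how to select the list for a fixed linear code. We determine how much a list designed for the code can gain on binary-input memoryless output-symmetric channels. For every linear code, no list of $T$ EPs reduces the block error rate (BLER) of the AGP list by more than a factor of two, even if it varies with the ranking. Hamming codes approach this factor on Gaussian channels with suitably rare sign flips. On a fixed channel with capacity strictly between zero and one bit, the factor is at most $1+O\big(\sqrt{(1+\ln(1/P))/N}\big)$, where $P$ is the optimal BLER. This bound is uniform over all budgets and all linear codes of length $N$. Its order is attained on the binary erasure channel, from constant down to exponentially small $P$. At any fixed BLER it is also attained on the additive white Gaussian noise channel, at every signal-to-noise ratio, by codes with rate arbitrarily close to capacity.

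**Index Terms**—Average guessing posterior, block error rate, error-pattern selection, GRAND, linear block codes, ORBGRAND.

## I. Introduction

Guessing Random Additive Noise Decoding (GRAND) removes candidate error patterns (EPs) from the hard-decision vector until a codeword appears or a budget of $T$ tests is exhausted [1]. Ordered Reliability Bits GRAND (ORBGRAND) uses soft information only through the ranking of the reliabilities [2]. One EP list, prepared offline, then serves every received vector. The main design question for such ORB-type decoders is which EPs this list should contain.

Lists have been built from empirical EP frequencies [3], from an idealized search problem [4], and from channel statistics [5]. Wan and Zhang [6] analyzed the question through the average guessing posterior (AGP), which is the probability that an EP, written in rank coordinates, is the true one. They proved two optimality results. For the random code ensemble, the $T$ EPs of largest AGP, in non-increasing order, minimize the block error rate (BLER) and the average number of tests [6, Theorem 3]. For a fixed linear code on an output-symmetric channel, non-increasing AGP order minimizes the BLER *within a given set* of $T$ EPs [6, Theorem 5].

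The second result does not say which set to use, as its authors point out [6, Remark 4]. A likely EP is wasted if it usually shares a coset with an earlier EP, so knowledge of the code might lead to a much better list. To our knowledge, the size of this gain has not been determined. The finite-blocklength analysis of Li and Zhang [7] treats limited budgets, but for random codebooks and for the Soft GRAND and ORBGRAND orders. The success probability is a submodular function of the set, so greedy selection attains a fraction $1-1/\mathrm e$ of its optimum [8]. That guarantee says nothing at low BLER.

This paper gives lower bounds on the BLER of code-aware lists, together with matching constructions. All results concern binary linear codes on memoryless output-symmetric channels.

- We show that a code-aware list can at most halve the BLER of the AGP list of the same length (Theorem 1). This bound is elementary, but it is sharp. For the Hamming code of length $N\ge7$, on Gaussian channels with suitably rare sign flips, the ratio approaches $2-1/(N-2)$ (Theorem 2).
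- For any fixed channel with capacity strictly between zero and one bit, we bound the relative gain by $O\big(\sqrt{(1+\ln(1/P))/N}\big)$, where $P$ is the optimal BLER (Theorem 3). The AGP list is therefore asymptotically optimal for every sequence of linear codes and budgets with $\ln(1/P)=o(N)$.
- We attain this order on the binary erasure channel (BEC), jointly in $N$ and $P$ (Theorem 4). We also attain it on the additive white Gaussian noise (AWGN) channel at any fixed BLER, with codes of linear minimum distance and rate near capacity (Theorem 5).

The lower bounds allow a different list for every ranking, whereas the constructions use one stored list. Decoders that choose their tests from the exact reliabilities, or from the syndrome as in [9], are outside our scope.

Section II sets up the model. Section III treats arbitrary output-symmetric channels, and Section IV treats long codes on a fixed channel. Section V gives the BEC and AWGN constructions, and Section VI concludes.

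## II. ORB-Type GRAND with Code-Aware Lists

### A. Channel Model

A word $W$ is drawn uniformly from a binary linear code $\mathcal C$ of length $N$. It is sent over a memoryless channel whose output densities satisfy $q_0(y)=q_1(-y)$. The log-likelihood ratios (LLRs) $L_i=\ln(q_0(Y_i)/q_1(Y_i))$ may be infinite. The hard decision $\theta(Y_i)$ follows the sign of $L_i$, and is a fair coin if $L_i=0$.

Let $\Lambda_1\le\dots\le\Lambda_N$ be the sorted values of $|L_i|$, with ties broken uniformly at random. The rank-based permutation $\pi$ sends each rank to its channel coordinate. The target EP, in rank coordinates, is
$$E=\pi^{-1}(\theta(Y)\oplus W).$$
The pairs $(|L_i|,\theta(Y_i)\oplus W_i)$ are i.i.d. and independent of $W$. This gives two properties.

- $W$, $\pi$ and $(E,\Lambda)$ are independent, and $\pi$ is uniform.
- Given $\Lambda$, the bits $E_i$ are independent, and $E_i=1$ with probability $\delta_i=1/(1+\mathrm e^{\Lambda_i})$.

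We identify an EP with its support. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the channel unless stated otherwise.

### B. Average Guessing Posterior

The AGP of an EP $e$ is $p(e)=\Pr(E=e)$ [6]. We call $\ell(e)=-\ln p(e)$ its *level*. If $i\notin e$ and $p(e)>0$, the second property gives
$$p(e\cup\{i\})=p(e)\,\mathbb E\big[\mathrm e^{-\Lambda_i}\mid E=e\big].\tag{1}$$
Adding a position to an EP never lowers its level.

Enumerate all EPs so that their AGPs satisfy $p_1\ge p_2\ge\cdots$, with any fixed rule for ties, and put $p_{2^N+1}=0$. The *AGP list* $\mathcal A_T$ consists of the first $T$ EPs. Its BLER, with abandonment counted as an error, is $P_{\rm AGP}(T)$. Its target-miss probability is
$$M(T)=1-\sum_{t\le T}p_t.$$

### C. Rank-Based Schemes

**Definition 1.** A *rank-based scheme* with budget $T$ assigns an ordered list $\mathcal E_\tau$ of at most $T$ EPs to each permutation $\tau$. The assignment may depend on the code and the channel. The decoder outputs the first codeword of the form $\theta(Y)\oplus\pi(f)$ with $f\in\mathcal E_\pi$, and fails if there is none.

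Let $P^*(T)$ be the least BLER of such a scheme. Let $P_{\rm fix}(T)$ be the least BLER when the list does not depend on $\tau$. Then
$$P^*(T)\le P_{\rm fix}(T)\le P_{\rm AGP}(T).$$
Definition 1 covers every ORB-type algorithm of [6] whose permutation is a function of the ranking.

Given $\tau$, say that $e$ and $f$ are in the same *class* if $\tau(e\oplus f)\in\mathcal C$. For a set $\mathcal S$ of EPs, put
$$v_\tau(\mathcal S)=\sum_{\text{classes }\mathcal K\text{ meeting }\mathcal S}\ \max_{e\in\mathcal K\cap\mathcal S}p(e).$$
Let $\rho(e)$ be the probability, over $\pi$, that $e$ comes first in its class in the full enumeration. The next lemma is the usual coset-leader description of decoding. Its first part restates [6, Theorem 5] for each ranking.

**Lemma 1.** *Given $\pi=\tau$, a list with underlying set $\mathcal S$ succeeds with probability at most $v_\tau(\mathcal S)$. Equality holds in AGP order. A fixed set $\mathcal S$ in AGP order succeeds with probability at least $\sum_{e\in\mathcal S}p(e)\rho(e)$, with equality for $\mathcal S=\mathcal A_T$.*

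*Proof.* We have $\theta(Y)\oplus\tau(f)=W\oplus\tau(E\oplus f)$. Thus $f$ passes the test exactly when it is in the class of $E$. Decoding succeeds exactly when $E$ is the first listed member of its class. Since $E$ is independent of $\pi$, the first two claims follow.

An EP that is first in its class in the full enumeration remains first in any sublist containing it. For an initial segment of the enumeration, the converse also holds. ∎

## III. Arbitrary Output-Symmetric Channels

We first bound the gain for all codes and channels at once. We then show that the bound cannot be improved.

### A. Analysis of Block Error Rate

**Theorem 1 (Factor-two bound).** *For every linear code, every output-symmetric channel, and $1\le T\le T'\le2^N$,*
$$P_{\rm AGP}(T')\le\Big(1+\frac T{T'}\Big)P^*(T).\tag{2}$$
*In particular, $P_{\rm AGP}(T)\le2P^*(T)$. Moreover,*
$$P^*(T)\ge M(T),\qquad P_{\rm AGP}(T)-P^*(T)\le T\,p_{T+1}.\tag{3}$$

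*Proof.* Fix $\tau$ and a set $\mathcal S$ of at most $T$ EPs. Let $k=|\mathcal S\setminus\mathcal A_{T'}|\le T$. Each of these $k$ EPs has AGP at most $p_{T'+1}$, so
$$v_\tau(\mathcal S)\le v_\tau(\mathcal A_{T'})+k\,p_{T'+1}.\tag{4}$$
The set $\mathcal S$ omits at least $T'-T+k\ge kT'/T$ members of $\mathcal A_{T'}$. Hence
$$1-v_\tau(\mathcal S)\ge\Pr(E\notin\mathcal S)\ge\frac{T'}{T}\,k\,p_{T'+1}.$$
Together these give $1-v_\tau(\mathcal A_{T'})\le(1+T/T')(1-v_\tau(\mathcal S))$. Take $\mathcal S$ to be the list that an optimal scheme uses at $\tau$, and average over $\tau$. This proves (2).

The first part of (3) holds because $\Pr(E\notin\mathcal S)\ge M(T)$. The second follows from (4) with $T'=T$. ∎

**Remark 1.** The quantity $Tp_{T+1}$ does not involve the code. One AGP computation therefore bounds the possible gain for all linear codes of length $N$.

### B. Analysis of Number of Tests

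A suitably truncated AGP list is within constant factors of any scheme in both criteria of [6, Theorem 3].

**Proposition 1.** *Suppose a rank-based scheme with budget $T$ has BLER $P$ and uses $Q$ tests on average. For every $\gamma>0$, some AGP list of length at most $T$ has BLER at most $(2+\gamma)P$ and uses at most $(1+1/\gamma)Q$ tests on average.*

*Proof.* The scheme uses more than $t$ tests whenever it succeeds and $E$ is not among its first $t$ EPs. This has probability at least $M(t)-P$.

Let $T'$ be the least $t\ge0$ with $M(t)\le(1+\gamma)P$. By (3), $T'\le T$. The average number of tests of $\mathcal A_{T'}$ is at most
$$\sum_{t=0}^{T'-1}M(t)\le\Big(1+\frac1\gamma\Big)\sum_{t=0}^{T'-1}(M(t)-P)\le\Big(1+\frac1\gamma\Big)Q.$$
Every set $\mathcal S$ satisfies $v_\tau(\mathcal S)\le v_\tau(\mathcal A_{T'})+M(T')$. Hence $P_{\rm AGP}(T')\le P+M(T')\le(2+\gamma)P$. ∎

### C. Sharpness for Hamming Codes

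Consider the Gaussian channel with sign flips
$$Y_i=(-1)^{W_i\oplus B_i}\,U_i,\qquad U_i\sim\mathcal N(1,\sigma^2),\quad B_i\sim\mathrm{Bernoulli}(\delta),\tag{5}$$
where the noise variables are independent and $0<\delta<1/2$. Equivalently, a binary symmetric channel is followed by an AWGN channel.

**Theorem 2 (The factor two is sharp).** *Let $\mathcal C$ be the Hamming code of length $N\ge7$, and let $T=N+1$. There is a choice $\delta=\delta(\sigma)$ in (5) such that, as $\sigma\to0$, we have $P_{\rm AGP}(T)\to0$ and*
$$\frac{P_{\rm AGP}(T)}{P_{\rm fix}(T)}\longrightarrow2-\frac1{N-2}.$$

*Proof.* Since $\tanh(L_i/2)=(1-2\delta)\tanh(Y_i/\sigma^2)$, the ranking is that of the $|U_i|$. Therefore $E=G\oplus B'$, where $G$ is the target EP without flips and $B'$ is an independent i.i.d. Bernoulli$(\delta)$ vector. Put
$$\alpha=\Pr(U_1<0)=\exp\Big(-\frac{1+o(1)}{2\sigma^2}\Big),\qquad\omega=\binom N2\alpha^2.$$

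Given $U_i<0$, the magnitude $|U_i|$ tends to $0$ in probability. Given $U_i>0$, it tends to $1$. Hence
$$\Pr(G=\{1,2\})\sim\omega,\qquad\Pr(|G|\ge2,\ G\ne\{1,2\})=o(\omega).$$
If $G=\{j\}$ with $j\ge3$, then $2U_a+U_b+U_{b'}<0$ for some distinct $a,b,b'$. This sum has mean $4$ and variance $6\sigma^2$. Thus
$$\Pr(G=\{j\})\le N^3\exp\Big(-\frac{4}{3\sigma^2}\Big)=o(\omega).$$

Let $\delta\in[\omega/2,2\omega]$. The events $\{G\ne\emptyset,B'\ne\emptyset\}$ and $\{|B'|\ge2\}$ have probability $o(\omega)$. Uniformly in $\delta$, it follows that:

- $p(\{j\})\sim\delta$ for $j\ge3$;
- $p(\{1,2\})\sim\omega$;
- all other EPs of weight at least two have total AGP $o(\omega)$.

By (1), $p(\emptyset)>p(\{1\})>\dots>p(\{N\})$. For small $\sigma$, the intermediate value theorem gives a $\delta$ in this interval with
$$p(\{1,2\})=\tfrac12\big(p(\{N-1\})+p(\{N\})\big).$$
For this choice $\delta\sim\omega$, and the AGP list is
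$$\emptyset,\ \{1\},\ \dots,\ \{N-1\},\ \{1,2\}.$$
It omits $\{N\}$, so $M(T)\sim\omega$.

The Hamming code is perfect, so the EPs of weight at most one represent each class exactly once. The EP $\{1,2\}$ shares its class with one singleton $\{j\}$. Since $\pi$ is uniform, $j$ is uniform on $\{3,\dots,N\}$. Thus $\{1,2\}$ is preempted unless $j=N$, and
$$P_{\rm AGP}(T)\sim\omega+\omega\Big(1-\frac1{N-2}\Big).$$
The list of all $N+1$ EPs of weight at most one has BLER $\Pr(|E|\ge2)\sim\omega$. By (3), $P_{\rm fix}(T)\sim\omega$. ∎

**Example 1.** For the Hamming$(7,4)$ code with $T=8$, the limiting ratio is $9/5$. The better list is that of hard-decision decoding, which does not use the ranking at all.

## IV. Long Codes on a Fixed Channel

The channel in Theorem 2 is tuned to the code length. We now fix the channel and let $N$ grow. Define
$$h(x)=x\sqrt{1+\ln(1/x)},\qquad h(0)=0.$$
This function is increasing and concave on $[0,1]$.

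**Theorem 3 (Gain on a fixed channel).** *Fix an output-symmetric channel with capacity strictly between zero and one bit. There is a constant $C$ such that, for every $N$, every linear code of length $N$, and every $T$,*
$$P_{\rm AGP}(T)-P^*(T)\le\frac{C\,h(P^*(T))}{\sqrt N}.\tag{6}$$

By (3), it suffices to compare $Tp_{T+1}$ with $M(T)$. This is an anti-concentration problem for the level $\ell(E)$, which is not a sum of independent terms. We place $E$ at a binomially distributed position on a random chain of EPs. Lemma 2 gives the binomial estimates, Lemma 3 constructs the chain, and Proposition 2 combines them.

### A. Binomial Estimates

**Lemma 2.** *Fix $\beta\in(0,1)$ and $\kappa>0$. Let $S\sim\mathrm{Bin}(n,\beta)$, $b_s=\Pr(S=s)$ and $\mu_s=\Pr(S>s)$. There are $\eta,c,C>0$, depending only on $\beta$ and $\kappa$, such that the following hold for large $n$ and integers $s$.*

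*(a) If $|s-\beta n|\le\eta n$, then $b_s,b_{s+1},b_{s+2}$ are within a factor $C$ of one another, and*
$$\mathbb E\,\mathrm e^{-\kappa|S-s|}\le Cb_s,\qquad b_s\le Ch(\mu_s)/\sqrt n.$$

*(b) If $0\le s-\beta n\le\eta n$, then $b_s\ge c\,h(\mu_s)/\sqrt n$.*

*(c) If $|s-\beta n|>\eta n$, then $\mathbb E\,\mathrm e^{-\kappa|S-s|}\le C\mathrm e^{-cn}$.*

These routine estimates are proved in Appendix A.

### B. Chain Representation of the Target EP

The next lemma uses two classical devices. Chains bound concentration in the Littlewood–Offord argument of Erdős [10], and the extraction of fair coins is a Bernoulli decomposition as in [11]. Identity (1) lets us apply them to the AGP.

**Lemma 3 (Chain representation).** *Suppose that $\Pr(\lambda_1\le|L_1|\le\lambda_2)>0$ for some $0<\lambda_1\le\lambda_2<\infty$. Then $(E,\Lambda)$ can be generated in two stages:*

1. *Draw a* frame, *consisting of $\Lambda$, an integer $n\le N$, and EPs $E^0\subset\dots\subset E^n$. Each step of this chain adds one position $i$, and that position has $\Lambda_i\le\lambda_2$.*
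2. *Given the frame, draw $S\sim\mathrm{Bin}(n,1/2)$ and set $E=E^S$.*

*There are constants $a_1,a_2,\nu>0$ such that, with probability at least $1-C\mathrm e^{-cN}$, the frame is* good, *meaning that $n\ge\nu N$ and*
$$a_1\le\ell(E^{s+1})-\ell(E^s)\le a_2\qquad\text{whenever }|s-n/2|\le\nu n.\tag{7}$$

*Proof.* Choose $u_1,u_2$ with
$$\Pr(|L_1|<\lambda_1)<u_1<u_2<\Pr(|L_1|\le\lambda_2).$$
Let $I$ be the set of ranks in $[u_1N,u_2N]$. Let $\mathcal G$ be the event that $\Lambda_i\in[\lambda_1,\lambda_2]$ for all $i\in I$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2\mathrm e^{-c_1N}$ for some $c_1>0$.

Call $e$ *regular* if $p(e)>0$ and $\Pr(\mathcal G\mid E=e)\ge1/2$. By Markov's inequality, $E$ is irregular with probability at most $4\mathrm e^{-c_1N}$. For regular $e$ and $i\in I\setminus e$, identity (1) gives
$$\frac{\mathrm e^{-\lambda_2}}2\le\frac{p(e\cup\{i\})}{p(e)}\le\frac{1+\mathrm e^{-\lambda_1}}2.\tag{8}$$
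Write the left and right sides as $\mathrm e^{-a_2}$ and $\mathrm e^{-a_1}$.

Put $\delta_0=1/(1+\mathrm e^{\lambda_2})$, and draw $\Lambda$. On $\mathcal G$, declare each $i\in I$ *free* independently with probability $2\delta_0$. A free bit is a fair coin. A non-free bit in $I$ equals one with probability $(\delta_i-\delta_0)/(1-2\delta_0)$. Bits outside $I$, and all bits on $\mathcal G^c$, are non-free and keep their original law. This reproduces the law of $E$ given $\Lambda$.

Let $n$ be the number of free positions, and order them uniformly at random. Let $E^s$ consist of the non-free ones together with the first $s$ free positions. Then $E^S$ is uniform on the free positions, as required.

For small $\nu$, the event $n<\nu N$ has exponentially small probability. Given the frame, each $s$ with $|s-n/2|\le\nu n$ is selected with probability at least $\mathrm e^{-4\nu^2n}/(n+1)$. The probability that some such $E^s$ is irregular is therefore at most
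$$4(N+1)\,\mathrm e^{(4\nu^2-c_1)N}.$$
This is also exponentially small for small $\nu$. Outside these two events, (8) gives (7). ∎

### C. The AGP at the End of the List

**Proposition 2.** *Under the assumptions of Theorem 3, for all $N$ and $T$,*
$$T\,p_{T+1}\le\frac{C\,h(M(T))}{\sqrt N}+C\mathrm e^{-cN}.\tag{9}$$

*Proof.* We may assume that $N$ is large and $p_{T+1}>0$.

First suppose that Lemma 3 applies, and put $x=-\ln p_{T+1}$. At least $T$ EPs have level at most $x$, and every EP of higher level lies outside $\mathcal A_T$. Thus
$$Tp_{T+1}\le\mathbb E\big[\mathrm e^{\ell(E)-x}\,\mathbf 1(\ell(E)\le x)\big],\qquad\Pr(\ell(E)>x)\le M(T).\tag{10}$$

Fix a good frame. Let $s$ be the largest index with $\ell(E^s)\le x$. If there is none, the frame contributes nothing to the expectation in (10). Levels are non-decreasing along the chain, so $\ell(E)>x$ exactly when $S>s$. If $S\le s$ and $|S-n/2|\le\nu n/2$, then (7) gives
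$$x-\ell(E)\ge a_1\min\{s-S,\lfloor\nu n/2\rfloor\}.$$
The event $|S-n/2|>\nu n/2$ has exponentially small probability. By Lemma 2 with $\kappa=a_1$, the conditional expectation in (10) is therefore at most
$$\frac C{\sqrt N}\,h\big(\Pr(\ell(E)>x\mid\text{frame})\big)+C\mathrm e^{-cN}.$$
Frames that are not good contribute at most $C\mathrm e^{-cN}$. Averaging and applying Jensen's inequality proves (9).

If Lemma 3 does not apply, then $|L_1|\in\{0,\infty\}$ almost surely. The channel is then a BEC with erasure probability $\beta\in(0,1)$. Let $J\sim\mathrm{Bin}(N,\beta)$ be the number of erasures. Given $J$, the target is a uniform subset of $\{1,\dots,J\}$. An EP with largest element $j$, where $j=0$ for the empty EP, has AGP
$$w_j=\sum_{i\ge j}\Pr(J=i)\,2^{-i}.\tag{11}$$
This is strictly decreasing in $j$, so $\mathcal A_{2^j}$ consists of all subsets of $\{1,\dots,j\}$.

If the $(T+1)$-th EP has largest element $j$, then $T<2^j$. Hence
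$$Tp_{T+1}\le2^jw_j\le\mathbb E\,2^{-|J-j|},\qquad M(T)\ge\tfrac12\Pr(J>j).$$
Lemma 2 and the inequality $h(y)\le2h(y/2)$ now give (9). ∎

*Proof of Theorem 3.* Write $P=P^*(T)$, and let $c$ be as in (9). If $P\ge\mathrm e^{-cN/2}$, then $\mathrm e^{-cN}\le CP/\sqrt N$, so (3) and (9) give (6). Otherwise $h(P)/\sqrt N\ge P\sqrt{c/2}$, and (6) follows from $P_{\rm AGP}(T)\le2P$. ∎

## V. Matching Constructions

We attain the order of (6) by two mechanisms. On the BEC, the AGP list contains several equally likely EPs from the same class, so it can be thinned cheaply. On the AWGN channel, EPs of nearly equal level can have very different preemption probabilities. In both constructions, as in Theorem 2, we have $p_T>p_{T+1}$. The gain therefore does not come from the rule for ties.

### A. Binary Erasure Channel

**Theorem 4 (Sharpness on the BEC).** *Fix a BEC with erasure probability $\beta\in(0,1)$, and let $\mu_r=\Pr(\mathrm{Bin}(N,\beta)>r)$. There are $\eta,c,C>0$ with the following property. For all large $N$ and every integer $r\in[\beta N,(\beta+\eta)N]$, some linear code of dimension at least $N-r$ satisfies, at $T=2^{r+1}$,*
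$$c\mu_r\le P_{\rm fix}(T)\le C\mu_r,\qquad P_{\rm AGP}(T)-P_{\rm fix}(T)\ge\frac{c\,h(P_{\rm fix}(T))}{\sqrt N}.$$

*Proof.* Apply Lemma 2 to $J$ with $\kappa=\ln2$, and use its notation. Let $\mathcal C$ be the kernel of a uniformly random binary $r\times N$ matrix $H$. By (11), $\mathcal A_T$ is the subspace of EPs supported on $\{1,\dots,r+1\}$.

Let $\gamma$ be a small constant power of $1/2$, and put $k=\gamma2^r$. Remove from $\mathcal A_T$ a uniformly random $k$-subset of the $2^r$ EPs with largest element $r+1$. Insert $k$ fixed EPs with largest element $r+2$. We estimate the change in $v_\tau$. The matrix $H$ with its columns reordered by $\tau$ is still uniform.

*Loss.* There are at most $2^r$ classes. Since $\mathcal A_T$ has dimension $r+1$, every class that meets it contains at least two of its members. A class loses value only if all these members are removed. This has probability at most $\gamma^2$, and the loss is then at most $w_{r+1}$. The expected total loss is at most $k\gamma w_{r+1}$.

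*Gain.* A uniform $r\times(r+1)$ matrix has rank below $r$ with probability at least $1/4$. Indeed, if its first $r-1$ rows are independent, the last row lies in their span with probability $1/4$. The syndrome of an inserted EP is uniform and independent of the first $r+1$ reordered columns. Its class therefore avoids $\mathcal A_T$ with probability at least $1/8$. It shares its class with another inserted EP with probability at most $k2^{-r}=\gamma$. The expected gain is at least $k(1/8-\gamma)w_{r+2}$.

By (11) and Lemma 2(a), $w_{r+1}\le Cw_{r+2}$ and $2^rw_{r+2}\ge cb_r$. Put $\Delta=P_{\rm AGP}(T)-P_{\rm fix}(T)$. For small enough $\gamma$, we obtain $\mathbb E_H\Delta\ge cb_r$. For every $H$, (3) gives
$$\Delta\le2^{r+1}w_{r+2}\le2\,\mathbb E\,2^{-|J-r|}\le Cb_r.$$
Hence $\Delta\ge cb_r/2$ with probability bounded away from zero.

If $J\le r$, the target is listed and at most $2^J$ EPs precede it. The union bound gives
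$$\mathbb E_HP_{\rm AGP}(T)\le\mu_r+\mathbb E\,2^{-|J-r|}\le C\mu_r.$$
By Markov's inequality, some $H$ has both $\Delta\ge cb_r$ and $P_{\rm AGP}(T)\le C\mu_r$, with adjusted constants. Also, $P_{\rm fix}(T)\ge M(T)\ge\mu_{r+1}/2\ge c\mu_r$. Lemma 2(b) completes the proof. ∎

**Remark 2.** As $r$ runs through its range, $\mu_r$ falls from about $1/2$ to $\mathrm e^{-\Theta(N)}$, by a bounded factor at each step. At the low-BLER end, a code-aware list gains a constant factor greater than one at arbitrarily large lengths.

### B. AWGN Channel

**Theorem 5 (Sharpness on the AWGN channel).** *Fix a binary-input AWGN channel, a rate $R$ below its capacity, and $\varepsilon\in(0,1)$. There is $c>0$ with the following property. For all large $N$, there are a budget $T_N$ and a linear code of rate at least $R$ and minimum distance at least $cN$ such that*
$$P_{\rm AGP}(T_N)\to\varepsilon,\qquad P_{\rm AGP}(T_N)-P_{\rm fix}(T_N)\ge\frac c{\sqrt N}.$$

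In this subsection, constants may also depend on $R$ and $\varepsilon$. The code is a random subcode of a code that repeats a small fraction of its bits. Lemmas 4 and 5 show that preemption is governed by a statistic that the level does not determine. Lemma 6 finds both large and small values of this statistic near the end of the list, which allows a profitable exchange.

The first lemma shows that ranks retain posterior information to the accuracy we need. It is proved in Appendix B.

**Lemma 4.** *On a fixed AWGN channel, let $W$ be uniform on a linear code $\mathcal D$ of length $N$. Put*
$$Z=-\ln\Pr(W\mid Y),\qquad\tilde Z=-\ln\Pr(W\mid\pi,\theta(Y)).$$
*Let $\Gamma$ be the position of $E$, in AGP order, among the EPs $f$ with $\pi(f\oplus E)\in\mathcal D$. Along any sequence of such codes, $(\tilde Z-Z)/\sqrt N$ and $(\ln\Gamma-Z)/\sqrt N$ tend to zero in probability.*

All three variables are functions of $(E,\Lambda,\pi)$. We may therefore compute as if the zero word were sent, so that the $L_i$ are i.i.d. Gaussian with positive mean.

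*The statistics.* Let $I_0$ be the capacity in bits. Choose $0<\alpha<\min\{1/2,I_0-R\}$, and put $k=\lfloor\alpha N\rfloor$. Define
$$\mathcal D=\{w\in\mathbb F_2^N:w_{2j-1}=w_{2j}\text{ for }j\le k\}.$$
Let $\psi(x)=\ln(1+\mathrm e^{-x})$ and $\xi(x,y)=\psi(x)+\psi(y)-\psi(x+y)$. Then $0\le\xi(x,y)\le\psi(x)+\psi(y)$. The negative log-posteriors of the sent word in $\mathbb F_2^N$ and in $\mathcal D$ are, respectively,
$$X=\sum_{i=1}^N\psi(L_i),\qquad Z=X-\sum_{j=1}^k\xi(L_{2j-1},L_{2j}).$$
Lemma 4, applied to the full space, gives
$$(\ell(E)-X)/\sqrt N\to0\quad\text{in probability}.\tag{12}$$

Put $\bar Z=\mathbb E[Z\mid E,\Lambda]$. This conditioning fixes the multiset of LLRs and averages over their arrangement. Thus $\bar Z=X-kV$, where $V$ is the average of $\xi(L_i,L_j)$ over all $i\ne j$. Let $\xi_1(x)=\mathbb E\,\xi(x,L_1)$. Hoeffding's projection for a square-integrable symmetric kernel [12] states that
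$$V-\mathbb EV=\frac2N\sum_i\big(\xi_1(L_i)-\mathbb E\xi_1(L_1)\big)+O(1/N)\quad\text{in }L^2.$$
Consequently $(X-\mathbb EX,\bar Z-\mathbb EZ)/\sqrt N$ has a centered Gaussian limit. Its covariance is that of $(\psi(L_1),\psi(L_1)-2\alpha\xi_1(L_1))$.

This covariance is nonsingular. Indeed,
$$\frac{\xi_1'(x)}{\psi'(x)}=1-\mathbb E\,\frac{1+\mathrm e^x}{1+\mathrm e^{x+L_1}}$$
tends to $0$ as $x\to-\infty$, and equals $\mathbb E\tanh(L_1/2)>0$ at $x=0$. So $\xi_1$ is not an affine function of $\psi$, and $L_1$ has full support.

*The code.* The pair $(X-\mathbb EX,Z-\mathbb EZ)/\sqrt N$ also has a Gaussian limit with positive variances. We can therefore choose $u$ so that the thresholds
$$x_N=\mathbb EX+u\sqrt N,\qquad z_N=\mathbb EZ+u\sqrt N$$
satisfy
$$\Pr(X\le x_N,\ Z\le z_N)\to1-\varepsilon.\tag{13}$$
Let $r=\lceil z_N/\ln2\rceil$. For a binary $r\times N$ matrix $H$, put $\mathcal C=\{w\in\mathcal D:Hw=0\}$. Since $\mathbb EZ\le\mathbb EX=N(1-I_0)\ln2$, the rate is at least $I_0-\alpha-o(1)$. This exceeds $R$ for large $N$.

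Let $\mathcal F$ be the event that $E$ is first in its class in the full enumeration.

**Lemma 5 (Preemption probabilities).** *The matrices $H$ can be chosen so that $\mathcal C$ has minimum distance at least $cN$ and*
$$\Pr\big(\mathcal F\,\triangle\,\{Z\le z_N\}\big)\to0.\tag{14}$$
*For every $\rho_0>0$, there are then a constant $D$ and events $\mathcal B_N$ with $\Pr(\mathcal B_N)\to0$, outside which*
$$\bar Z\ge z_N+D\sqrt N\ \Rightarrow\ \rho(E)\le\rho_0,\qquad\bar Z\le z_N-D\sqrt N\ \Rightarrow\ \rho(E)\ge\tfrac12.\tag{15}$$

*Proof.* Choose $H$ uniformly. Only the $\Gamma-1$ earlier EPs $f$ with $\pi(f\oplus E)\in\mathcal D$ can preempt $E$. These words are distinct and nonzero. Their memberships in $\mathcal C$ are therefore pairwise independent events of probability $2^{-r}$. Given $(E,\Lambda,\pi)$, the union bound gives $\Pr_H(\mathcal F^c)\le\Gamma2^{-r}$. For $\Gamma>1$, Chebyshev's inequality gives $\Pr_H(\mathcal F)\le2^r/(\Gamma-1)$.

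Lemma 4 and the central limit theorem for $Z$ now prove (14) on average over $H$. Since $r$ grows linearly in $N$, the expected number of nonzero codewords of weight below $cN$ tends to zero for small $c$. Markov's inequality supplies matrices with both properties.

Fix these matrices. We have $\rho(E)=\Pr(\mathcal F\mid E,\Lambda)$, so (14) gives
$$\rho(E)-\Pr(Z\le z_N\mid E,\Lambda)\to0\quad\text{in probability}.\tag{16}$$
Write $\zeta_j=\xi(L_{2j-1},L_{2j})$, which has conditional mean $V$. Since $\xi\ge0$, extending a sum over four distinct indices to all pairs of ordered pairs gives
$$\mathbb E[\zeta_1\zeta_2\mid E,\Lambda]\le V^2\,\frac{N(N-1)}{(N-2)(N-3)}.$$
The conditional covariances are thus at most $CV^2/N$. Since $X$ is a function of $(E,\Lambda)$,
$$\operatorname{Var}(Z\mid E,\Lambda)\le CN\,\mathbb E[\zeta_1^2\mid E,\Lambda]\le C\sum_i\psi(L_i)^2.$$
By the law of large numbers, this is at most $CN$ with probability tending to one. The conditional Chebyshev inequality and (16) give (15) for large $D$. ∎

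We now use the chain of Lemma 3, with its constants $a_1,a_2,\lambda_2$.

**Lemma 6 (Local lower bound).** *For every $D>0$ there is $c>0$ such that, for large $N$, all $x$ with $|x-x_N|\le\sqrt N$, and either choice of sign,*
$$\Pr\big(x<\ell(E)\le x+a_2,\ \ \pm(\bar Z-z_N)\ge D\sqrt N\big)\ge\frac c{\sqrt N}.$$

*Proof.* One step along the chain changes one LLR by at most $2\lambda_2$. The function $\psi$ is 1-Lipschitz, and $Z$ is a sum of $\psi$-values on disjoint blocks of coordinates. Hence the step changes $\bar Z$ by at most $2\lambda_2$.

Put $D_1=3/a_1+1$, and consider the event
$$x_N-2\sqrt N\le\ell(E)<x_N-\sqrt N,\qquad\pm(\bar Z-z_N)\ge(D+2\lambda_2D_1)\sqrt N.$$
By (12) and the nonsingular Gaussian limit, its probability is bounded away from zero. This remains true if we also require a good frame and $|S-n/2|\le D_2\sqrt N$, for a large constant $D_2$.

On this event, move up the chain from $S$. By (7), the level first exceeds $x$ within $D_1\sqrt N$ steps, and it is then at most $x+a_2$. At that index we still have $\pm(\bar Z-z_N)\ge D\sqrt N$.

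Thus, with probability bounded away from zero, the frame is good and has a suitable index within $(D_1+D_2)\sqrt N$ of $n/2$. Given such a frame, $S$ equals this index with probability at least $c/\sqrt N$, because $n\ge\nu N$. ∎

*Proof of Theorem 5.* Apply Lemma 5 with $\rho_0=\mathrm e^{-2a_2}/4$, and put $\omega_N=\Pr(\mathcal B_N)+1/N$. Averaging over $x\in[x_N,x_N+\sqrt{\omega_NN}]$ gives an $x$ with
$$\Pr\big(\mathcal B_N,\ |\ell(E)-x|\le a_2\big)\le2a_2\sqrt{\omega_N/N}=o(N^{-1/2}).\tag{17}$$
Let $T_N$ be the number of EPs of level at most $x$. By (12)–(14),
$$P_{\rm AGP}(T_N)=1-\Pr(\ell(E)\le x,\ \mathcal F)\to\varepsilon.$$

Define
$$\mathcal R_-=\{e:x-a_2<\ell(e)\le x,\ \rho(e)\le\rho_0\},$$
$$\mathcal R_+=\{e:x<\ell(e)\le x+a_2,\ \rho(e)\ge\tfrac12\}.$$
The first set lies inside the AGP list, and the second lies outside it. By Lemma 6, (15) and (17), each has probability at least $c/\sqrt N$. Every EP in either set has AGP at most $\mathrm e^{-x+a_2}$. Each set therefore has at least $m=\lceil c\,\mathrm e^{x-a_2}/\sqrt N\rceil$ members.

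Replace $m$ members of $\mathcal R_-$ by $m$ members of $\mathcal R_+$. By Lemma 1, the success probability rises by at least
$$m\Big(\tfrac12\mathrm e^{-x-a_2}-\rho_0\,\mathrm e^{-x+a_2}\Big)=\frac m4\,\mathrm e^{-x-a_2}\ge\frac{c\,\mathrm e^{-2a_2}}{4\sqrt N}.\qquad∎$$

**Remark 3.** This gain is worth a constant fraction of the budget. By Proposition 2, extending the AGP list by $\gamma T_N$ EPs lowers its BLER by at most $\gamma T_Np_{T_N+1}\le C\gamma/\sqrt N$. For some fixed $\gamma>0$, the code-aware list therefore outperforms the AGP list of length $\lfloor(1+\gamma)T_N\rfloor$ for all large $N$.

## VI. Conclusion

The optimality of the AGP list for random codes does not extend to fixed linear codes, but the loss is limited. Over all linear codes and output-symmetric channels, the supremum of the BLER ratio between the AGP list and the best rank-based scheme with the same budget is exactly two. On a fixed channel with capacity strictly between zero and one bit, the relative gain is $O\big(\sqrt{(1+\ln(1/P))/N}\big)$. This order is attained on the BEC, and on the AWGN channel at fixed BLER.

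Two questions remain open for the AWGN channel without sign flips. We do not know whether the factor two can be approached there, or whether the logarithmic factor in Theorem 3 is needed there as $P\to0$.

## Appendix

### A. Proof of Lemma 2

The ratio
$$R_j=\frac{b_{j+1}}{b_j}=1-\frac{j+1-\beta-\beta n}{(1-\beta)(j+1)}$$
decreases in $j$. There is $C_0$, depending only on $\beta$, such that for small $\eta$, large $n$ and $|j-\beta n|\le2\eta n$,
$$|\ln R_j|\le C_0\,\frac{|j-\beta n|+1}{n}\le\frac\kappa2.\tag{18}$$

Let $|s-\beta n|\le\eta n$. Then (18) shows that $b_s,b_{s+1},b_{s+2}$ are comparable. Together with monotonicity, it gives $b_j\le b_s\mathrm e^{\kappa|j-s|/2}$ for all $j$. Summing yields $\mathbb E\,\mathrm e^{-\kappa|S-s|}\le Cb_s$.

Put $d=\max\{s-\beta n,\sqrt n\}$. For $s\le j<s+\lceil n/d\rceil$, we have $j-\beta n\le2d$, and hence $\ln R_j\ge-3C_0d/n$. Therefore
$$\mu_s\ge c\,b_s\,n/d.\tag{19}$$
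Hoeffding's inequality gives $d^2\le n(1+\ln(1/\mu_s))$. Substituting into (19) proves (a).

Now let $s\ge\beta n$. For $s\le j<n$, we have $R_j\le\exp(-(j-\beta n)/n)$. Hence
$$b_{s+i}\le b_s\exp\Big(-\frac{i(s-\beta n)}n-\frac{i(i-1)}{2n}\Big),$$
and summing gives $\mu_s\le Cb_sn/d$. Stirling's formula gives $b_s\ge cn^{-1/2}\mathrm e^{-Cd^2/n}$. With (19) and $d^2\ge n$, this implies $1+\ln(1/\mu_s)\le Cd^2/n$. Thus $b_s\ge c\mu_sd/n\ge c\,h(\mu_s)/\sqrt n$, which is (b).

In case (c), the expectation is at most $\mathrm e^{-\kappa\eta n/2}+\Pr(|S-\beta n|>\eta n/2)$. This is exponentially small. ∎

### B. Proof of Lemma 4

We first bound $I(E;\Lambda)$ by a standard two-part coding argument. Let $m=\lceil N^{1/3}\rceil$. Round each $\delta_i$ up to the nearest value $\hat\delta_i=j^2/(2m^2)$ with $1\le j\le m$. The vector $\hat\delta$ is monotone, so it takes at most $(N+1)^m$ values. Since $\hat\delta_i-\delta_i\le j/m^2$, the binary relative entropy satisfies
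$$D(\delta_i\|\hat\delta_i)\le\frac{(\hat\delta_i-\delta_i)^2}{\hat\delta_i(1-\hat\delta_i)}\le\frac4{m^2}.$$
Consequently,
$$I(E;\Lambda)\le H(\hat\delta)+I(E;\Lambda\mid\hat\delta)\le m\ln(N+1)+\frac{4N}{m^2}=o(\sqrt N).$$

The output $Y$ is equivalent to $(\pi,\theta(Y),\Lambda)$, and $(W,\pi)$ is independent of $(E,\Lambda)$. Hence
$$\mathbb E[\tilde Z-Z]=I(W;\Lambda\mid\pi,\theta(Y))\le I(W,\pi,E;\Lambda)=I(E;\Lambda).$$
Also $\mathbb E\,\mathrm e^{Z-\tilde Z}=1$, so the negative part of $\tilde Z-Z$ has mean at most one. Thus $\mathbb E|\tilde Z-Z|=o(\sqrt N)$.

Given $(\pi,\theta(Y))$, the posterior of $w\in\mathcal D$ is proportional to $p(\pi^{-1}(\theta(Y)\oplus w))$. So $\Gamma$ is the position of $W$ in non-increasing posterior order, and $\ln\Gamma\le\tilde Z$.

For the other direction we use the harmonic-sum bound familiar from guessing [13]:
$$\mathbb E\big[\mathrm e^Z/\Gamma\big]=\sum_{g=1}^{|\mathcal D|}\frac1g\le N+1.$$
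By Markov's inequality, $\ln\Gamma\ge Z-2\ln N$ with probability tending to one. ∎

## References

[1] K. R. Duffy, J. Li, and M. Médard, "Capacity-achieving guessing random additive noise decoding," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, pp. 4023–4040, 2019.

[2] K. R. Duffy, W. An, and M. Médard, "Ordered reliability bits guessing random additive noise decoding," *IEEE Trans. Signal Process.*, vol. 70, pp. 4528–4542, 2022.

[3] C. Condo, "A fixed latency ORBGRAND decoder architecture with LUT-aided error-pattern scheduling," *IEEE Trans. Circuits Syst. I*, vol. 69, no. 5, pp. 2203–2211, 2022.

[4] L. Wan and W. Zhang, "Approaching maximum likelihood decoding performance via reshuffling ORBGRAND," in *Proc. IEEE ISIT*, 2024, pp. 31–36.

[5] M. Jalaleddine, J. Li, S. M. Abbas, and W. J. Gross, "A universal systematic method to generate error patterns on memoryless channels," arXiv:2604.16709.

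[6] L. Wan and W. Zhang, "Performance analysis and optimal design of ORB-type GRAND algorithms," arXiv:2606.28030.

[7] Z. Li and W. Zhang, "Finite-blocklength analysis of soft-information GRAND with abandonment," arXiv:2612.44571.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[9] M. Rowshan and J. Yuan, "Constrained error pattern generation for GRAND," in *Proc. IEEE ISIT*, 2022.

[10] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[11] M. Aizenman, F. Germinet, A. Klein, and S. Warzel, "On Bernoulli decompositions for random variables, concentration bounds, and spectral localization," *Probab. Theory Related Fields*, vol. 143, pp. 219–238, 2009.

[12] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, pp. 293–325, 1948.

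[13] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.
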